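# UNAVOIDABLE ERROR AMPLIFICATION IN INTEGER PRIMAL RECOVERY FOR GROSS SUBSTITUTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrangian relaxation for allocating $n$ indivisible items among $N$ blocks with gross substitutes objectives, a problem without duality gap. If the dual oracles have total error $\epsilon$, the optimal value and a fractional solution can still be approximated with accuracy $\epsilon$. We prove that an integer solution cannot. Already for $N=2$, every randomized method making at most $\exp(n^{1/3})$ oracle calls has error $\Omega(\epsilon\log n/\log\log n)$ on some instance, even if it knows $\epsilon$. Conversely, given a bound on marginal values and a tolerance $\delta>0$, a randomized polynomial method that does not know $\epsilon$ has error $O((\epsilon+\delta)\log^{14}(Nn))$ with probability at least $1/2$. For monotone, not necessarily normalized valuations within a factor $1+\theta$ of gross substitutes, our lower bound excludes a welfare guarantee of $1-O(\theta)$ with subexponentially many demand and value queries.

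**Key words.** Lagrangian relaxation, approximate subgradients, primal recovery, gross substitutes, discrete convexity, oracle complexity

**AMS subject classifications.** 90C27, 90C25, 68Q17, 91B26

## 1. Introduction

Our subject is the problem of allocating $n$ items among $N\ge2$ blocks,

$$v_*:=\max\Big\{v(z):=\sum_{i=1}^Nv_i(z_i):\ \sum_{i=1}^N z_i=\mathbf 1,\ z_i\in\{0,1\}^n\Big\}.\tag{1.1}$$

Sets are identified with their incidence vectors, and $\triangle$ denotes symmetric difference. Each $v_i:\{0,1\}^n\to\mathbb R$ is assumed to be a *gross substitutes* (GS) function [KeC82], or equivalently M$^\natural$-concave [FuY03]. This means that for all sets $A,A'$ and each $j\in A\setminus A'$ there is a set $a$, equal to $\{j\}$ or to $\{j,k\}$ with $k\in A'\setminus A$, such that

$$v_i(A)+v_i(A')\le v_i(A\triangle a)+v_i(A'\triangle a).\tag{1.2}$$

Assignment valuations and weighted matroid rank functions are examples. Relaxing the coupling constraint causes no duality gap [Mur03]:

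$$v_*=\min_{y\in\mathbb R^n}\Big\{\langle y,\mathbf 1\rangle+\sum_if_i(y)\Big\},\qquad f_i(y):=\max_{z\in\{0,1\}^n}\{v_i(z)-\langle y,z\rangle\}.\tag{1.3}$$

With exact data, (1.1) is solvable in polynomial time; see, e.g., [PLW20].

We access $f_i$ through the oracle of Kiwiel [Kiw06]. At a multiplier $y$ it returns $f_y$ and $g_y$ with

$$f_y+\langle g_y,\cdot-y\rangle\le f_i(\cdot)+\epsilon_g^i,\qquad f_y\ge f_i(y)-\epsilon_f^i.\tag{1.4}$$

The *total error* is $\epsilon:=\sum_i(\epsilon_f^i+\epsilon_g^i)$.

Such oracles arise when the subproblems are solved for a perturbed function $\tilde v_i$ with $|\tilde v_i-v_i|\le\eta$. A *value query* $z$ returns $\tilde v_i(z)$. A *demand query* $y$ returns the lexicographically first maximizer $z$ of $\tilde v_i-\langle y,\cdot\rangle$, with its value. Then $f_y:=\tilde v_i(z)-\langle y,z\rangle$ and $g_y:=-z$ satisfy (1.4) with $\epsilon_f^i=\epsilon_g^i=\eta$.

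The main message of [Kiw06] is that oracle errors are not amplified. The method given there estimates the dual optimum within $\epsilon$ and recovers $\epsilon$-optimal solutions of convex primal problems. For nonconvex problems it recovers solutions of the convexified problem only [Kiw06, Thm. 5.6]. In general, a duality gap prevents anything more. Problem (1.1) has no gap and is computationally easy, so one may hope to recover its integer solutions with error $\epsilon$, or at least $O(\epsilon)$.

We show that this is impossible. With two blocks, one of them known exactly, at most $\exp(n^{1/3})$ demand and value queries leave a worst-case error of order at least $\epsilon\log n/\log\log n$ (Theorem 3.3 and Corollary 3.4). We also show that the amplification need not be more than polylogarithmic. Given a bound on marginal values, a randomized method using only (1.4) and polynomially many real arithmetic operations achieves the factor $O(\log^{14}(Nn))$, up to any positive tolerance (Theorem 5.6). We do not determine the exact power of the logarithm.

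Three lines of earlier work are relevant.

First, and closest, Roughgarden, Talgam-Cohen, and Vondrák [RTV17] study valuations within a factor $1+\theta$ of GS. They show that demand queries estimate the optimal welfare within $1+\theta$. They ask whether good allocations can be found as well, and obtain an $O(\theta)$ additional loss near linear and near XOS valuations. Their general lower bound allows value queries only, and their other negative examples concern particular algorithms. Corollary 6.1 shows that an $O(\theta)$ loss is unattainable near GS with subexponentially many queries of both kinds. This separates estimation from approximation (cf. [FeJ15]). Unlike the bounds of [FFT16], it is not confined to oblivious rounding.

Second, the transfer theorem of [KMJB24] runs exact methods on a nearby convex function, with an error proportional to the number of iterations. That function need not inherit (1.2), so exact methods for (1.1) do not transfer in this way.

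Third, we borrow several tools. Penalizing transversals of a pairing is a classical device in oracle lower bounds for matroids [Sey81], [JeK82]. Hiding an instance behind its mean is used in [MSV08], [RTV17]. Our addition is to hide the *scale* at which the penalties act, and to prove that no multiplier can exploit many scales at once. The upper bound uses an averaging argument of Razborov [Raz92], matching along random nested partitions (cf. [Cha02]), and localization of electrical flows [SRS18]. Its rounding follows the round-or-cut idea of [CFLP00] and the semidefinite random walks of [Ban10].

Section 2 collects facts on GS functions, and section 3 proves the lower bound. The recovery method is stated in section 4 and analyzed in section 5. Section 6 treats welfare maximization.

## 2. Gross substitutes functions

An *exchange* replaces one element of a set by one nonelement. We use the following known facts about real-valued set functions $u$; see [RGP02], [Mur03, Chap. 6], [Mur16].

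**(G1)** The function $u$ is GS iff two conditions hold for every $A$ and all distinct items outside $A$. The first is $u(A+j)+u(A+k)\ge u(A)+u(A+j+k)$. The second is that the maximum of

$$u(A+j)+u(A+k+l),\quad u(A+k)+u(A+j+l),\quad u(A+l)+u(A+j+k)$$

is attained at least twice.

**(G2)** The GS property is preserved by adding a linear function or a concave function of the cardinality, and by summing functions of disjoint sets of items. It is also preserved by passing to

$$\hat u(A):=\max\{u(A'):A'=A\text{ or }A'\text{ arises from }A\text{ by one exchange}\}.$$

Indeed, $\hat u$ is the supremal convolution of $u$ with the indicator of the M-convex set $\{e_j-e_k\}_{j,k}$, restricted to the unit cube.

**(G3)** Let $u$ be GS on $n$ items, and add $n$ dummy items. The $n$-element sets whose nondummy parts maximize $u$ are the bases of a matroid.

A *move* at $z$ is a singleton, or a set $\{j,k\}$ with $j\in z$ and $k\notin z$.

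LEMMA 2.1. *Let $u$ be GS. For any $z,z'$, the set $z\triangle z'$ can be partitioned into moves $a$ at $z$ so that*

$$u(z')-u(z)\le\sum_a\,[u(z\triangle a)-u(z)].$$

*Proof.* If $z'\ne z$, apply (1.2) to $(z',z)$ or to $(z,z')$. This gives a move $a\subset z\triangle z'$ with $u(z')-u(z'\triangle a)\le u(z\triangle a)-u(z)$. Replace $z'$ by $z'\triangle a$ and use induction. ∎

## 3. Error amplification

We first construct a random GS function on a small ground set, called a *module*. Knowing which function was drawn will be worth little in any single Lagrangian subproblem, but much in (1.1).

Fix an integer $L\ge1$, and let $b:=8L+1$ and $m:=b^L$. A module consists of $m$ disjoint ordered pairs of items. For $\ell=1\colon L$, divide the pairs into consecutive *groups of level* $\ell$, each containing $b^\ell$ pairs. For a group $G$, let $|G|$ be its number of pairs, and $z(G)$ the number of its items in $z$.

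A pair is *split* by $z$ if exactly one of its items is in $z$. A group is split if all its pairs are. The *parity* of a split group is the number, modulo 2, of its pairs whose first item is in $z$.

The hidden parameter $\sigma=(\ell,\pi)$ is uniform on $\{1,\dots,L\}\times\{0,1\}$. Define

$$u_0(z):=-\sum_G|G|\,\big|z(G)-|G|\big|,\tag{3.1}$$

$$D_\sigma(z):=\sum_{\substack{G\text{ of level }\ell,\\ \text{split with parity }\pi}}|G|,\qquad D(z):=\mathbb E D_\sigma(z)=\frac1{2L}\sum_{G\text{ split}}|G|.\tag{3.2}$$

The sums defining $u_0$ and $D$ range over all levels. Note that $0\le D_\sigma\le m$.

Let $u_G$ be the part of (3.1) coming from $G$ and its subgroups. By (G2) and induction on the level, each $u_G$ is GS, and so is $u_0$. An exchange inside a group $G$ of level $\ell$ affects at most two groups of each lower level. Hence it changes $u_0$, and likewise $u_G$, by at most

$$2\sum_{j<\ell}b^j\le\frac{2|G|}{b-1}=\frac{|G|}{4L}.\tag{3.3}$$

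The function $u_0-D_\sigma$ need not be GS, but a small correction makes it so.

LEMMA 3.1. *For each $\sigma$ there is a GS function $w_\sigma\le0$ such that*

$$u_0-D_\sigma\le w_\sigma\le u_0-D_\sigma+\frac m{4L}.\tag{3.4}$$

*Proof.* Let $\sigma=(\ell,\pi)$, and fix a group $G$ of level $\ell$. Call a set of its items *marked* if it splits $G$ with parity $\pi$. All marked sets have cardinality $|G|$. No two of them differ by one exchange, since such an exchange would take place inside a pair and change the parity.

Let $h_G$ equal $\hat u_G-|G|$ on marked sets and $\hat u_G$ elsewhere. We claim that $h_G$ is GS.

Put $c:=\sum_{j=1}^\ell b^j\ge|G|$. The triangle inequality, applied at each level, gives

$$\hat u_G(z)\le-c\,\big|z(G)-|G|\big|.\tag{3.5}$$

Now $u_G=0$ on marked sets, and $u_G=-c$ after one addition or deletion. Therefore equality holds in (3.5) whenever $z$ arises from a marked set by at most one addition or deletion and at most one exchange.

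Consider the first condition in (G1). If neither $A+j$ nor $A+k$ is marked, it is inherited from $\hat u_G$, because $h_G\le\hat u_G$. Otherwise exactly one of them is marked, and the condition reads $-|G|\ge-2c$, which is true.

The second condition involves six sets. If none is marked, it is inherited from $\hat u_G$. Otherwise exactly one is marked, because any two of the six sets with equal cardinality differ by one exchange. Equality in (3.5) then holds at all six sets. The three sums are thus $-c-|G|$, $-c$, and $-c$, which proves the claim.

Now let

$$w_\sigma(z):=\sum_{G\text{ of level }\ell}h_G(z)-\sum_{G\text{ of level}>\ell}|G|\,\big|z(G)-|G|\big|.$$

This function is nonpositive, and it is GS by (G2) and induction on the level. By (3.3), $0\le\hat u_G-u_G\le|G|/(4L)$. Summing over the groups of level $\ell$ gives (3.4). ∎

The next lemma is the key step. Although $D_\sigma$ has magnitude $m$, knowledge of $\sigma$ improves a subproblem by only $O(m/L)$ on average, whatever the multiplier.

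LEMMA 3.2. *For every $y\in\mathbb R^{2m}$,*

$$\mathbb E\max_z\{w_\sigma(z)-\langle y,z\rangle\}\le\max_z\{u_0(z)-D(z)-\langle y,z\rangle\}+\frac{3m}L.$$

*Proof.* Let $u:=u_0-\langle y,\cdot\rangle$, and let $z$ maximize $u-D$. Unless stated otherwise, "split" refers to $z$. For each move $a$ at $z$, optimality gives

$$\gamma(a):=u(z\triangle a)-u(z)\le D(z\triangle a)-D(z)=D^+(a)-D^-(a).\tag{3.6}$$

Here $2LD^+(a)$ is the total size of the groups that become split under $a$, and $2LD^-(a)$ is the total size of those that cease to be split.

*Moves that create split groups.* Let $\mathcal N$ be the family of groups with exactly one or two unsplit pairs. A move can make $G$ split only if $G\in\mathcal N$ and the move meets each unsplit pair of $G$. Among disjoint moves, at most two can do this for a given $G$.

The maximal members of $\mathcal N$ are disjoint, and each contains at most two members of $\mathcal N$ per lower level. By (3.3), $\sum_{G\in\mathcal N}|G|\le5m/4$. Thus any family of disjoint moves satisfies

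$$\sum_aD^+(a)\le\frac{5m}{4L}.\tag{3.7}$$

*Moves inside split pairs.* Let $\mathcal M$ be the family of maximal split groups. Fix $H\in\mathcal M$ and two of its pairs $\{j,j'\}$, $\{k,k'\}$, with $j,k\in z$. The move $\{j,k'\}$ has $D^+=0$ and $D^-\ge|H|/(2L)$. By (3.3) and (3.6),

$$y_j-y_{k'}\le-\frac{|H|}{2L}+\frac{|H|}{4L}=-\frac{|H|}{4L}.$$

The same bound holds for $y_k-y_{j'}$. An exchange inside a pair leaves $u_0$ unchanged, so

$$\gamma(\{j,j'\})+\gamma(\{k,k'\})=(y_j-y_{k'})+(y_k-y_{j'})\le-\frac{|H|}{2L}.$$

Hence at most one pair $a$ in $H$ has $\gamma(a)>-|H|/(4L)$. Call it *exceptional*.

*The gain from knowing $\sigma$.* Fix $\sigma=(\ell,\pi)$ and any $z'$, and partition $z\triangle z'$ as in Lemma 2.1. Let $\mathcal T$ be the family of split groups of level $\ell$ that meet $z\triangle z'$. Then

$$D_\sigma(z)-D_\sigma(z')\le b^\ell|\mathcal T|.$$

Let $n_\ell$ be the number of members of $\mathcal M$ of level at least $\ell$. Discard from $\mathcal T$ the groups that belong to $\mathcal M$ or contain an exceptional pair. At most $n_\ell$ groups are discarded.

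Each remaining $G$ lies in some $H\in\mathcal M$ with $|H|\ge b^{\ell+1}\ge8Lb^\ell$. Choose a move $a$ of the partition that meets $G$. If $a$ is one of the pairs of $G$, it is not exceptional, so $\gamma(a)\le-2b^\ell$. Otherwise $a$ contains exactly one item of some pair of $G$. Then $H$ ceases to be split, and $D^-(a)\ge|H|/(2L)$. In both cases,

$$\gamma(a)\le D^+(a)-2b^\ell.$$

A move is chosen for at most two groups, and all moves satisfy $\gamma(a)\le D^+(a)$. Lemma 2.1 and (3.7) therefore give

$$u(z')-D_\sigma(z')\le u(z)-D_\sigma(z)+\frac{5m}{4L}+b^\ell n_\ell.$$

Maximize over $z'$ and average over $\sigma$. Since the members of $\mathcal M$ are disjoint,

$$\sum_\ell b^\ell n_\ell\le\frac b{b-1}\sum_{H\in\mathcal M}|H|\le\frac{9m}8.$$

Together with (3.4), this bounds the excess by $(\frac54+\frac98+\frac14)m/L<3m/L$. ∎

We now take $R$ disjoint modules with independent parameters $\sigma_1,\dots,\sigma_R$. Any items beyond these $2mR$ are ignored by all the functions below. Writing $z^r$ for the part of $z$ in module $r$, set

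$$v_1(z):=\sum_rw_{\sigma_r}(z^r),\qquad\bar v(z):=\sum_r(u_0-D)(z^r),\qquad\epsilon:=\frac{8mR}L,\tag{3.8}$$

$$\tilde v_1:=\operatorname{median}\{v_1-\epsilon/2,\ \bar v,\ v_1+\epsilon/2\},\qquad v_2(z):=-m\cdot\#\{\text{pairs not split by }z\}.\tag{3.9}$$

By (G2), $v_1$ and $v_2$ are GS. Further, $|\tilde v_1-v_1|\le\epsilon/2$, so demand queries to $\tilde v_1$ and $v_2$ give oracles (1.4) of total error $\epsilon$.

THEOREM 3.3. *Let $N=2$ and $n\ge2mR$. Consider any randomized method that knows $v_2$, $\epsilon$, and the above distribution, makes at most $Q$ demand and value queries to $\tilde v_1$, and returns a point $z=(z_1,z_2)$ feasible in* (1.1). *With probability at least $1-3(Q+1)\exp(-R/(2L^2))$,*

$$v_*-v(z)\ge\frac{L-8}{16}\,\epsilon.$$

*Proof.* In a module with parameter $(\ell,\pi)$, we can split all pairs and give every group of level $\ell$ the parity $1-\pi$. By Lemma 3.1, this has value $0$, and so $v_*=0$.

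On the other hand, $D=m/2$ when all pairs of a module are split. Each unsplit pair lowers $D$ by at most $\sum_\ell b^\ell/(2L)\le m$. Since $u_0\le0$, every feasible $z$ satisfies

$$\bar v(z_1)+v_2(z_2)\le-\frac{mR}2=-\frac{L\epsilon}{16}.\tag{3.10}$$

Let $\bar f(y):=\max\{\bar v-\langle y,\cdot\rangle\}$ and $p:=\exp(-R/(2L^2))$. For a fixed multiplier $y$ and a fixed set $A$, both $f_1(y)$ and $v_1(A)$ are, up to constants, sums of $R$ independent variables. By (3.4), each variable ranges over an interval of length at most $2m$. Lemmas 3.1 and 3.2 give

$$\mathbb Ef_1(y)\le\bar f(y)+\frac{3mR}L,\qquad|\mathbb Ev_1(A)-\bar v(A)|\le\frac{mR}{4L}.$$

As $\epsilon/2=4mR/L$, Hoeffding's inequality yields

$$\mathbb P\{f_1(y)\ge\bar f(y)+\epsilon/2\}\le p,\qquad\mathbb P\{|v_1(A)-\bar v(A)|>\epsilon/2\}\le2p.\tag{3.11}$$

Fix the random choices of the method, and run it with $\bar v$ in place of $\tilde v_1$. Its queries, their answers, and its output $z$ are then independent of the $\sigma_r$. Apply (3.11) to each queried multiplier, each queried or returned set, and $z_1$. With probability at least $1-3(Q+1)p$, none of these events occurs. Assume this from now on.

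Then $\tilde v_1=\bar v$ on all the sets just listed. In particular, the value queries have the same answers for both functions.

Consider a demand query $y$. The set returned for $\bar v$ attains $\bar f(y)$ for $\tilde v_1$ too. We also have $\tilde v_1\le\max\{\bar v,v_1-\epsilon/2\}$ and $f_1(y)-\epsilon/2<\bar f(y)$. Hence $\tilde v_1-\langle y,\cdot\rangle\le\bar f(y)$, with equality only at maximizers of $\bar v-\langle y,\cdot\rangle$. The lexicographically first maximizers therefore agree.

Thus the actual run also returns $z$. Finally, (3.10) gives $v(z)\le-L\epsilon/16+\epsilon/2$. ∎

COROLLARY 3.4. *There is $c_0>0$ such that, for all large $n$, every randomized method making at most $\exp(n^{1/3})$ queries has an instance with $N=2$ and total oracle error $\epsilon>0$ on which*

$$v_*-v(z)\ge c_0\,\epsilon\,\frac{\log n}{\log\log n}$$

*with probability at least $0.99$.*

*Proof.* Take $R:=\lfloor\sqrt n/2\rfloor$ and the largest $L$ with $(8L+1)^L\le\sqrt n$. Then $L\sim\log n/(2\log\log n)$, and the probability in Theorem 3.3 tends to 1. Averaging gives a fixed instance. ∎

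*Remark* 3.5.

(i) The oracles are exact for the perturbed problem with objectives $\tilde v_1,v_2$. Its duality gap is at most $\epsilon$, and remains so after adding linear terms or assigning some items. By the proof, the error for that problem is at least $(L-8)\epsilon/16$ as well. Thus even exact subproblem solutions do not allow recovery within a constant multiple of a uniformly small gap.

(ii) Inexact values, which (1.4) permits, are essential. If the oracle reported the true value $v_i(z)$ of its solution, large multipliers would evaluate $v_i$ at any chosen set, and exact methods would apply.

## 4. The recovery method

We return to general oracles (1.4) with unknown errors. Assume that a bound $M>0$ on all marginal values $|v_i(A+j)-v_i(A)|$ is known. Adding $\epsilon_g^i$ to $v_i$ does not change $v_*-v(z)$ or $\epsilon$, so in the analysis we take $\epsilon_g^i=0$.

We need the ellipsoid method in a form that assumes no consistency among the answers.

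LEMMA 4.1. *Let $C\subset\mathbb R^d$ be a compact convex set with a separation oracle. Suppose $C$ contains a ball of radius $r_0$ and lies in a known ball of radius $r_1$. Suppose each query $s\in C$ is answered by an affine function with gradient norm at most $\Gamma$. For $\delta>0$, polynomially many steps in $d$, $\log(r_1/r_0)$, and $\log(2+\Gamma r_1/\delta)$ produce queries $s_j$ with answers $l_j$ such that*

$$\min_jl_j(s_j)\le\max_jl_j(s)+\delta\quad\text{for all }s\in C.$$

*Proof.* Run the ellipsoid method, cutting with $\nabla l_j$ at centers in $C$. A zero gradient gives the result immediately. Otherwise let $t:=\min\{1,\delta/(2\Gamma r_1)\}$, and stop when the volume is below that of a ball of radius $tr_0$. For each $s\in C$, some $s'\in s+t(C-s)$ has then been cut off, necessarily by some $l_j$. Hence $l_j(s_j)\le l_j(s')\le l_j(s)+\delta$. ∎

We call a query that minimizes $l_j(s_j)$ *selected*.

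For $x_i\in[0,1]^n$, the concave closure of $v_i$ is

$$V_i(x_i):=\max_{\mathbb E\zeta=x_i}\mathbb Ev_i(\zeta)=\min_y\{f_i(y)+\langle y,x_i\rangle\},\tag{4.1}$$

where $\zeta$ is a random set. Clipping $y$ to $[-M,M]^n$ does not increase the expression being minimized. Let $V(x):=\sum_iV_i(x_i)$ and $X:=\{x\ge0:\sum_ix_i=\mathbf 1\}$. By (1.3), $\max_XV=v_*$.

Apply Lemma 4.1 on $[-M,M]^n$ to each minimization in (4.1), with tolerance $\delta/N$. Answer with the linearizations (1.4) plus $\langle\cdot,x_i\rangle$, noting that (1.4) forces $g_y\in[-1,0]^n$. The selected multipliers $y_i$ define an affine function $A_x(x'):=\sum_i(f_{y_i}+\langle y_i,x_i'\rangle)$ with

$$A_x\ge V-\epsilon\ \text{ on }[0,1]^{Nn},\qquad A_x(x)\le V(x)+\delta.\tag{4.2}$$

Search directions come from a network with item nodes $j$, nodes $(i,j)$, and a ground node that plays the role of $(i,0)$ for every $i$. It has two kinds of arcs, on which flows may have either sign:

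- An *allocation arc* $e=(i,j)$ leads from $j$ to $(i,j)$ and has capacity $c_e:=\min\{x_e,1-x_e\}$.
- An *exchange arc* joins $(i,j)$ to $(i,k)$, for $0\le j<k\le n$, and has a variable capacity $W^i_{jk}$.

A circulation is *admissible* if it respects these capacities. Let $Z(W)$ be the set of vectors of net outflows at the nodes $(i,j)$, $j\ge1$, produced by flows on the exchange arcs bounded by $W$. Its support function is linear in $W$:

$$\max_{d\in Z(W)}\langle p,d\rangle=\sum_i\sum_{j<k}W^i_{jk}|p_{ij}-p_{ik}|,\qquad p_{i0}:=0.\tag{4.3}$$

The allocation part $d$ of an admissible circulation satisfies $d\in Z(W)$, and $x\pm d\in X$ if $x\in X$.

Let $\mathcal W(x)$ be the set of all $W$ with entries in $[0,2]$ such that each allocation arc is saturated by some admissible circulation. By the max-flow min-cut theorem, this means that in every cut containing an allocation arc $e$, the other arcs have total capacity at least $c_e$. Thus $\mathcal W(x)$ is a polytope, and minimum cuts provide a separation oracle.

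Progress toward integrality is measured by

$$\Phi(x):=\sum_e\phi(x_e),\qquad\phi(t):=\sqrt{t(1-t)}.$$

The parameters $\tau,\alpha,T$ below depend only on $N$ and $n$. They are fixed in section 5.

ALGORITHM 4.2.

*Step 0 (fractional solution).* Choose $\delta>0$. Apply Lemma 4.1 to $X$ in its affine hull, answering $x$ with $-A_x$. Let $x^1$ be the selected query, and set $k:=1$.

*Step 1 (termination).* If $x^k$ is integral or $k>T$, round $x^k$ to a nearest integer point. Return it if it is feasible, and return any feasible point otherwise.

*Step 2 (direction finding).* With $x:=x^k$, apply Lemma 4.1 to $\mathcal W(x)$. To answer a query $W$, find an admissible circulation whose allocation part $d$ satisfies

$$\sum_{e:\,c_e>0}\phi(x_e)(d_e/c_e)^2\ge\alpha\Phi(x),\tag{4.4}$$

and return $-l_W$, where

$$l_W(W'):=\min_{d'\in Z(W')}\tfrac12\big[A_{x+\tau d}(x+\tau d')+A_{x-\tau d}(x-\tau d')\big].\tag{4.5}$$

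Let $d^k$ be the direction belonging to the selected query.

*Step 3 (random step).* Set $x^{k+1}:=x^k\pm\tau d^k$ with an independent fair sign. Replace $k$ by $k+1$ and return to Step 1.

By (4.3), $l_W$ is an explicit affine function of $W'$ with coefficients of order $M$.

## 5. Convergence

We must show that $\mathcal W(x)$ contains capacities for which the step loses nothing, and that (4.4) can be met for every $W\in\mathcal W(x)$.

We begin with two lemmas on a matroid with ground set $E$, $|E|\ge2$, and rank function $r$. Fix two bases $B,B'$, and put

$$\rho(S):=2r(S)-|B\cap S|-|B'\cap S|,\qquad\Delta:=1_B-1_{B'}.$$

The *atoms* of a family of sets are the classes of elements that no member of the family separates.

LEMMA 5.1. *Let $S_1,\dots,S_k\subset E$ and $s:=\sum_j\rho(S_j)$. For a uniformly random $J\subset\{1,\dots,k\}$, the atoms $A$ of $\{S_j\}_{j\in J}$ satisfy $\mathbb E\sum_A|\Delta(A)|\le20s$.*

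*Proof.* Let $P$ be the base polytope, and let $h$ be the support function of $P':=2P-1_B-1_{B'}$. This is the Lovász extension of $\rho$. It is submodular on $\mathbb R^E$ and invariant under adding constant vectors [Mur03, Chaps. 4, 7]. Since $0,\pm\Delta\in P'$, we have $h\ge0$.

Let $p_J:=\sum_{j=1}^k1_{S_j}+\sum_{j\in J}1_{S_j}$, so that $h(p_J)\le2s$. The function

$$\kappa(U):=h(p_J+1_U)+h(p_J-1_U)-2h(p_J)$$

is nonnegative, submodular, invariant under complementation, and zero at $\emptyset$.

Choose $q_J\in P'$ attaining $h(p_J)$, and put $\beta_j(J):=\rho(S_j)-q_J(S_j)\ge0$. From $\langle p_J,q_J\rangle\ge0$ we get $\sum_j\beta_j(J)\le2s$. For $j\in J$,

$$h(p_J+1_{S_j})-h(p_J)\le\rho(S_j),\qquad h(p_J-1_{S_j})-h(p_J)\le-q_{J-j}(S_j).$$

Hence $\kappa(S_j)\le\beta_j(J-j)$, and

$$\mathbb E\sum_{j\in J}\kappa(S_j)\le\mathbb E\sum_{j\notin J}\beta_j(J)\le2s.\tag{5.1}$$

Now fix $J$. Following [Raz92], we show that a uniformly random union $U_0$ of atoms has $\mathbb E\kappa(U_0)\le\sum_{j\in J}\kappa(S_j)$. This is clear for the empty family. When a set $S$ joins the family, the new random union is $(U_0\cap S)\cup(U_1\setminus S)$, where $U_1$ is an independent copy of $U_0$. The complement of $U_1\setminus S$ is distributed as $U_0\cup S$. So the new expectation is at most

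$$\mathbb E[\kappa(U_0\cap S)+\kappa(U_0\cup S)]\le\mathbb E\kappa(U_0)+\kappa(S).$$

For a fixed union $U$ of atoms, $U_0':=U_0\triangle U$ is also uniform. Submodularity and symmetry give

$$\kappa(U)\le\kappa(U_0\setminus U_0')+\kappa(U_0'\setminus U_0)\le\kappa(U_0)+\kappa(U_0').$$

Thus $\kappa(U)\le2\sum_{j\in J}\kappa(S_j)$.

Take $U$ to be the union of the atoms with $\Delta(A)>0$. Since $\Delta(E)=0$,

$$\tfrac12\sum_A|\Delta(A)|=\Delta(U)\le h(p_J+1_U)+h(p_J)\le\kappa(U)+3h(p_J).$$

By (5.1), the right side has expectation at most $10s$. ∎

LEMMA 5.2. *Let $K:=\ln(4|E|^2)\,(80\ln(80|E|)+1)$. There is a random perfect matching between $B\setminus B'$ and $B'\setminus B$ such that each $S\subset E$ separates at most $K\rho(S)$ matched pairs in expectation.*

*Proof.* Fix weights $\lambda_S\ge0$. Let $s:=\sum_S\lambda_S\rho(S)$, and let $\lambda(j,k)$ be the total weight of the sets separating $j$ and $k$. By linear programming duality, it suffices to find one matching whose total $\lambda$-cost is at most $Ks$.

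Let each $S$ arrive according to an independent Poisson process of rate $\lambda_S$. Let $F(t):=\frac12\sum_A|\Delta(A)|$, summed over the atoms of the sets that have arrived by time $t$. These arrivals are distributed as a random half of those of a process with doubled rates. Lemma 5.1 therefore gives $\mathbb EF(t)\le20ts$.

The partitions into atoms are nested. Match as many elements as possible inside the finest atoms, then inside the next coarser ones, and so on. Exactly $F(t)$ matched pairs are then separated at time $t$. If $s=0$, almost surely no matched pair is ever separated, and the cost is zero.

Let $s>0$, $t_0:=1/(80s)$, and $t_1:=|E|/s$. The separation time $t_{jk}$ of two elements is exponential with rate $\lambda(j,k)$. Each of the following events has probability at least $3/4$:

- $\lambda(j,k)t_{jk}\le\ln(4|E|^2)$ whenever $\lambda(j,k)>0$;
- $F(t_0)=0$;
- $\int_{t_0}^{t_1}F(t)t^{-2}dt\le80s\ln(80|E|)$.

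Choose an outcome in which all three hold. The sum of $1/t_{jk}$ over matched pairs equals $\int_0^\infty F(t)t^{-2}dt$, and the part of this integral beyond $t_1$ is at most $s$. Hence the cost is at most $Ks$. ∎

Take $K$ for $|E|=2n$, and set $\tau:=1/(2K)\le1/2$.

LEMMA 5.3. *For each $x\in X$ there is $W^*\in\mathcal W(x)$, with entries at most 1, such that all $d\in Z(W^*)$ satisfy $x\pm\tau d\in[0,1]^{Nn}$ and*

$$V(x+\tau d)+V(x-\tau d)=2V(x).$$

*Proof.* Fix $i$, and take optimal $\zeta$ and $y$ in (4.1). Then $\zeta$ is supported on the family $\mathcal D$ of maximizers of $v_i-\langle y,\cdot\rangle$, and $V_i$ is affine on $\operatorname{conv}\mathcal D$.

Extend $\zeta$ to a random base $B$ of the matroid in (G3). Let $\hat x:=\mathbb E1_B$, and let $B'$ be an independent copy of $B$. Give each pair of elements a capacity equal to its probability of being matched in Lemma 5.2.

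The cut of a set $S$ has capacity at most $2K(r(S)-\hat x(S))$. So the net outflow $\hat d$ of any flow within these capacities satisfies $(\hat x\pm\tau\hat d)(S)\le r(S)$, with equality for $S=E$. Thus $\hat x\pm\tau\hat d$ lies in the base polytope.

Merge the dummy items into the ground node, and delete loops. This defines block $i$ of $W^*$, with entries at most 1. Flows on the merged network lift to the original one. Projection therefore gives $x_i\pm\tau d_i\in\operatorname{conv}\mathcal D$ for $d\in Z(W^*)$, which proves the identity.

It remains to show that $W^*\in\mathcal W(x)$. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$. For a set $S$ of nondummy items, its cut in block $i$ has capacity at least

$$\mathbb E\big||B\cap S|-|B'\cap S|\big|\ge\mathbb E\big||B\cap S|-x_i(S)\big|\ge\|x_i(S)\|.$$

Consider any cut of the whole network. Let the side without the ground node consist of the item nodes in $J$ and the nodes $(i,j)$ with $j\in S_i$. Then $\sum_ix_i(S_i)-|J|$ is a signed sum of the $x_e$ over the allocation arcs in the cut. For any such arc,

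$$c_e=\|x_e\|\le\sum_{e'\ne e\text{ in the cut}}c_{e'}+\sum_i\|x_i(S_i)\|,$$

where $e'$ ranges over allocation arcs. The right side is at most the capacity of the other arcs in the cut, as required. ∎

In particular, $\mathcal W(x)$ contains all $W$ with entries in $[1,2]$, so Lemma 4.1 applies at Step 2.

For (4.4) we use the localization theorem [SRS18, Thm. 1.5], in the following equivalent form. Give the arcs of a graph with $\nu$ nodes positive resistances $r_a$. Let $\Pi$ be the orthogonal projection onto $\{(\sqrt{r_a}\psi_a)_a:\psi\text{ a circulation}\}$. Then the matrix $(|\Pi_{aa'}|)$ has spectral norm $O(\log^2\nu)$. (The cited statement concerns $I-\Pi$.)

LEMMA 5.4. *There is $\alpha\in(0,1)$ with $1/\alpha=O(\log^9(Nn))$ such that, for every nonintegral $x\in X$ and every $W\in\mathcal W(x)$, an admissible circulation satisfying* (4.4) *can be found in expected polynomial time.*

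*Proof.* Delete the arcs of zero capacity. Let $\nu\ge2$, a fixed polynomial in $Nn$, bound the numbers of nodes and arcs. Let $H$ be the set of remaining allocation arcs, and put $\omega_e:=\phi(x_e)/\Phi(x)$ for $e\in H$. Thus $\sum_H\omega_e=1$.

Let $\mathcal C$ be the space of circulations, with each coordinate divided by its capacity. Since $W\in\mathcal W(x)$, each $e\in H$ has a vector $\xi^e\in\mathcal C$ with $\xi^e_e=\|\xi^e\|_\infty=1$. Consider

$$\max\Big\{\sum_{e\in H}\omega_e\Sigma_{ee}:\ \Sigma\succeq0,\ \operatorname{range}\Sigma\subset\mathcal C,\ \Sigma_{aa}\le1\text{ for all arcs }a\Big\}.\tag{5.2}$$

By semidefinite duality, its value is the infimum of $\sum_a\mu_a$ over all $\mu>0$ such that

$$\sum_a\mu_a\xi_a^2\ge\sum_{e\in H}\omega_e\xi_e^2\quad\text{for all }\xi\in\mathcal C.\tag{5.3}$$

Fix such a $\mu$. For $t>0$, let $\Pi(t)$ be the orthogonal projection onto the image of $\mathcal C$ under

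$$\xi\mapsto\big((\sqrt{t\omega_e}\,\xi_e)_{e\in H},\ (\sqrt{\mu_a}\,\xi_a)_a\big).$$

We index the first group of coordinates by $e,e'$ and the second by $a$. This image is a weighted circulation space of the graph in which the arcs of $H$ are subdivided. Hence the entrywise absolute value of $\Pi(t)$ has norm at most some $\Lambda=O(\log^2\nu)$, independent of $t$ and $\mu$.

Choose a basis of $\mathcal C$ that is orthonormal for the left side of (5.3). In this basis, the map $\xi\mapsto(\sqrt{\omega_e}\xi_e)_{e\in H}$ has a matrix $P$ with $\|P\|\le1$. The first diagonal block of $\Pi(t)$ is $tPP^T(I+tPP^T)^{-1}$.

For arbitrary fixed signs $s_{ee'}$, put

$$q(t):=\sum_{e,e'\in H}s_{ee'}\sqrt{\omega_e\omega_{e'}}\,\Pi_{ee'}(t).$$

Then $|q|\le\Lambda$. The power series of $q$ has no constant term, and its coefficients are at most $\nu$ in modulus. Its truncation at degree $k_0:=\lceil\log_2(8\nu)\rceil$ is therefore within $1/8$ of $q$ on $[0,\frac12]$.

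By Markov's inequality for polynomials, the truncation has derivative at most $4k_0^2(\Lambda+1)$ in modulus on that interval. At $t:=1/(16k_0^2(\Lambda+1))$ we get $|q(t)|\le\frac12$. Since the signs were arbitrary,

$$\sum_{e,e'\in H}\sqrt{\omega_e\omega_{e'}}\,|\Pi_{ee'}(t)|\le\tfrac12.$$

The projection fixes the image of $\xi^e$, so

$$\sqrt{t\omega_e}\le\sum_{e'\in H}|\Pi_{ee'}(t)|\sqrt{t\omega_{e'}}+\sum_a|\Pi_{ea}(t)|\sqrt{\mu_a}.$$

Multiply by $\sqrt{\omega_e/t}$ and sum over $e$ to obtain $1\le\frac12+\Lambda(\sum_a\mu_a/t)^{1/2}$. Thus the value of (5.2) is at least $\alpha_0:=t/(4\Lambda^2)$, where $1/\alpha_0=O(\log^8\nu)$.

Among symmetric operators on $\mathcal C$, the feasible set of (5.2) contains the ball of radius $\frac12$ about $\frac12I$ and lies within distance $\nu$ of zero. So Lemma 4.1 finds a feasible $\Sigma$ of value at least $\alpha_0/2$ in polynomial time.

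Draw a centered Gaussian $\xi$ with covariance $\Sigma$, and let $\beta^2:=2\ln(24\nu)$. Set $\xi':=\xi/\beta$ if $\|\xi\|_\infty\le\beta$, and $\xi':=0$ otherwise. The second case has probability at most $1/12$. By the Cauchy–Schwarz inequality and $\mathbb E\xi_e^4=3\Sigma_{ee}^2$, it accounts for at most half of each $\mathbb E\xi_e^2$.

Hence $\sum_H\omega_e(\xi_e')^2$ lies in $[0,1]$ and has mean at least $2\alpha$, where $\alpha:=\alpha_0/(8\beta^2)$. It is at least $\alpha$ with probability at least $\alpha$. Repeat the draw until this happens, and multiply $\xi'$ by the capacities. ∎

We can now estimate the effect of one iteration.

LEMMA 5.5. *If Step 3 is executed at iteration $k$, then, conditionally on $x^k$,*

$$\mathbb EV(x^{k+1})\ge V(x^k)-\epsilon-2\delta,\qquad\mathbb E\Phi(x^{k+1})\le(1-\tau^2\alpha/15)\,\Phi(x^k).$$

*Proof.* Write $x:=x^k$. By (4.2), (4.5), and Lemma 5.3, every query $W$ has $l_W(W^*)\ge V(x)-\epsilon$. By Lemma 4.1, the selected query has $l_W(W)\ge V(x)-\epsilon-\delta$. Taking $d'=d^k$ in (4.5) and using (4.2) gives

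$$l_W(W)\le\tfrac12[V(x+\tau d^k)+V(x-\tau d^k)]+\delta.$$

This proves the first estimate.

For the second, let $c:=\min\{t,1-t\}>0$ and $|h|\le c/2$. We have $\phi''=-1/(4\phi^3)$ and $\phi(t)\le\sqrt c$, while $\phi^2\le3c/2$ between $t-h$ and $t+h$. Therefore

$$\tfrac12[\phi(t+h)+\phi(t-h)]\le\phi(t)-\frac{h^2}{8(3c/2)^{3/2}}\le\phi(t)\Big(1-\frac{h^2}{15c^2}\Big).$$

Sum over the coordinates with $h=\tau d_e^k$, and use (4.4). ∎

Finally, set $T:=\lceil15\ln(8Nn)/(\tau^2\alpha)\rceil=O(\log^{14}(Nn))$.

THEOREM 5.6. *Let the $v_i$ be GS with marginal values bounded by a known $M$, and let the oracles satisfy* (1.4) *with unknown total error $\epsilon$. Algorithm 4.2 returns a feasible $z$ such that, with probability at least $1/2$,*

$$v_*-v(z)\le6(T+1)(\epsilon+2\delta)=O\big((\epsilon+\delta)\log^{14}(Nn)\big).$$

*Its expected number of oracle calls, real arithmetic operations (including square roots), and random samples is polynomial in $N$, $n$, and $\log(2+M/\delta)$.*

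*Proof.* The work bound follows from Lemmas 4.1, 5.3, and 5.4. At Step 0, Lemma 4.1 and (4.2) give $V(x^1)\ge v_*-\epsilon-2\delta$. Also, $\Phi(x^1)\le Nn/2$. By Lemma 5.5, the last iterate $x$ satisfies

$$\mathbb E[v_*-V(x)]\le(T+1)(\epsilon+2\delta),\qquad\mathbb E\Phi(x)\le\tfrac1{16}.$$

Both variables are nonnegative. With probability at least $1/2$, we thus have $v_*-V(x)\le4(T+1)(\epsilon+2\delta)$ and $\Phi(x)\le\frac14$. Assume this event.

Since $\phi(t)\ge\min\{t,1-t\}$, the nearest integer point $z$ has $\|x-z\|_1\le\frac14$. In particular, it is feasible.

Let $y$ solve (1.3), and put $\Gamma_i(A):=f_i(y)+\langle y,A\rangle-v_i(A)\ge0$. Let $\zeta_i$ attain $V_i(x_i)$ in (4.1). Then $\mathbb P\{\zeta_i\ne z_i\}\le\|x_i-z_i\|_1\le\frac14$, and so

$$v_*-V(x)=\sum_i\mathbb E\Gamma_i(\zeta_i)\ge\tfrac34\sum_i\Gamma_i(z_i)=\tfrac34\,(v_*-v(z)).$$

The conclusion follows. ∎

*Remark* 5.7.

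(i) Step 0 finds a fractional solution with error $\epsilon+2\delta$, and its value $A_{x^1}(x^1)$ estimates $v_*$ within $\epsilon+\delta$. The instances of section 3 have $M\le3m$. Hence the loss in Theorem 3.3 is caused by integrality alone.

(ii) The failure probability drops to $2^{-j}$ if we make $j$ independent runs and keep the output with the largest $A_z(z)$. By (4.2), this adds at most $\epsilon+\delta$ to the error.

## 6. Welfare maximization

In [RTV17], a valuation is a nonnegative monotone set function that need not vanish at $\emptyset$. A valuation $\tilde u$ is *$\theta$-close to GS* if $u\le\tilde u\le(1+\theta)u$ for some GS valuation $u$. Welfare is measured with the valuations $\tilde u$ that answer the queries. Its optimum can be estimated within a factor $1+\theta$ by polynomially many demand queries [RTV17, Cor. 1].

COROLLARY 6.1. *There is $c_1>0$ with the following property. For each sufficiently small $\theta>0$, there are $c_\theta>0$ and infinitely many $n$ such that every randomized method making at most $\exp(c_\theta n)$ demand and value queries obtains, on some instance with two bidders whose valuations are $\theta$-close to GS, at most the fraction*

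$$1-c_1\,\theta\,\frac{\log(1/\theta)}{\log\log(1/\theta)}$$

*of the optimal welfare, with probability at least $0.99$.*

*Proof.* Choose the largest $L$ for which $\chi:=8/(Lm\theta)\ge1$, where $m=(8L+1)^L$. Then $L\sim\log(1/\theta)/\log\log(1/\theta)$. Use (3.8)–(3.9) with $n=2mR$, and let

$$a(z):=3\chi m(|z|+mR).$$

The marginal values of $v_1$, $\bar v$, and $v_2$ are at most $3m$ in modulus. So adding $a$ makes each of them monotone. The function $\tilde v_1+a$ is monotone too, being a median of monotone functions.

Further, $v_1(\emptyset)\ge-2m^2R$ and $v_2(\emptyset)=-m^2R$. Hence both $v_1+a$ and $v_2+a$ are at least $\chi m^2R=\epsilon/\theta$.

Give the bidders the valuations $\tilde u_1:=\tilde v_1+\epsilon/2+a$ and $\tilde u_2:=v_2+a$. The second is GS, and the first satisfies

$$v_1+a\le\tilde u_1\le v_1+a+\epsilon\le(1+\theta)(v_1+a).$$

Queries to $\tilde u_1$ are equivalent to queries to $\tilde v_1$. By monotonicity, we may assume that the method allocates all items. Then $a(z_1)+a(z_2)=12\epsilon/\theta$. Since $v_*=0$, the optimal welfare is at least $12\epsilon/\theta$.

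On the event in the proof of Theorem 3.3, $\tilde v_1(z_1)=\bar v(z_1)$. By (3.10), the method's welfare is then at most

$$\frac{12\epsilon}\theta-\frac{(L-8)\epsilon}{16}=\frac{12\epsilon}\theta\Big(1-\frac{\theta(L-8)}{192}\Big).$$

With $c_\theta:=1/(8mL^2)$, the probability of this event tends to 1 as $R\to\infty$. Averaging gives a fixed instance. ∎

## REFERENCES

[Ban10] N. BANSAL, *Constructive algorithms for discrepancy minimization*, in Proc. 51st IEEE FOCS, 2010, pp. 3–10.

[CFLP00] R. D. CARR, L. K. FLEISCHER, V. J. LEUNG, AND C. A. PHILLIPS, *Strengthening integrality gaps for capacitated network design and covering problems*, in Proc. 11th ACM-SIAM SODA, 2000, pp. 106–115.

[Cha02] M. S. CHARIKAR, *Similarity estimation techniques from rounding algorithms*, in Proc. 34th ACM STOC, 2002, pp. 380–388.

[FeJ15] U. FEIGE AND S. JOZEPH, *Separation between estimation and approximation*, in Proc. 6th ITCS, 2015.

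[FFT16] U. FEIGE, M. FELDMAN, AND I. TALGAM-COHEN, *Oblivious rounding and the integrality gap*, in Proc. APPROX/RANDOM, 2016.

[FuY03] S. FUJISHIGE AND Z. YANG, *A note on Kelso and Crawford's gross substitutes condition*, Math. Oper. Res., 28 (2003), pp. 463–469.

[JeK82] P. M. JENSEN AND B. KORTE, *Complexity of matroid property algorithms*, SIAM J. Comput., 11 (1982), pp. 184–190.

[KeC82] A. S. KELSO AND V. P. CRAWFORD, *Job matching, coalition formation, and gross substitutes*, Econometrica, 50 (1982), pp. 1483–1504.

[Kiw06] K. C. KIWIEL, *A proximal bundle method with approximate subgradient linearizations*, SIAM J. Optim., 16 (2006), pp. 1007–1023.

[KMJB24] P. KERGER, M. MOLINARO, H. JIANG, AND A. BASU, *A universal transfer theorem for convex optimization algorithms using inexact first-order oracles*, in Proc. 41st ICML, 2024; arXiv:2406.00576.

[MSV08] V. MIRROKNI, M. SCHAPIRA, AND J. VONDRÁK, *Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions*, in Proc. 9th ACM EC, 2008, pp. 70–77.

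[Mur03] K. MUROTA, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[Mur16] K. MUROTA, *Discrete convex analysis: A tool for economics and game theory*, J. Mech. Inst. Des., 1 (2016), pp. 151–273.

[PLW20] R. PAES LEME AND S. C.-W. WONG, *Computing Walrasian equilibria: Fast algorithms and structural properties*, Math. Program., 179 (2020), pp. 343–384.

[Raz92] A. A. RAZBOROV, *On submodular complexity measures*, in Boolean Function Complexity, Cambridge University Press, Cambridge, 1992, pp. 76–83.

[RGP02] H. REIJNIERSE, A. VAN GELLEKOM, AND J. A. M. POTTERS, *Verifying gross substitutability*, Econom. Theory, 20 (2002), pp. 767–776.

[RTV17] T. ROUGHGARDEN, I. TALGAM-COHEN, AND J. VONDRÁK, *When are welfare guarantees robust?*, in Proc. APPROX/RANDOM, 2017; arXiv:1608.02402.

[Sey81] P. D. SEYMOUR, *Recognizing graphic matroids*, Combinatorica, 1 (1981), pp. 75–78.

[SRS18] A. SCHILD, S. RAO, AND N. SRIVASTAVA, *Localization of electrical flows*, in Proc. 29th ACM-SIAM SODA, 2018; arXiv:1708.01632.
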